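# The Isoperimetric Profile of a Householder Step, up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

## Introduction:

Decell and Smiley [1] proposed selecting $k$ linear features of $n$-dimensional data by a sequence of reflections. Their criterion $\Psi$ depends only on the span of the features, so it is a continuous function on the set $\mathcal S_n^k$ of $k$-dimensional subspaces of $R^n$, where $1\le k<n$. A step replaces the current subspace $W$ by the best of its images $HW$ under Householder transformations.

Tally [2] constructed a criterion for which this procedure misses the maximum. He also showed that passing from $V$ to $W$ takes exactly $k-\dim(V\cap W)$ reflections. For almost every pair this number is $m=\min(k,n-k)$.

We ask what a step is guaranteed to accomplish for an arbitrary criterion, when the start is drawn from the invariant probability measure $\mu$. One step reaches $A=\{\Psi\ge t\}$ precisely when the start lies in $A^+$, the set of subspaces within one reflection of $A$. Every closed set is a set $A$ of this form. The question is therefore an isoperimetric problem, like the one Harper [3] solved for the discrete cube.

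We solve it up to absolute constants in all dimensions and at all volumes up to $1/2$. Put
$$\omega_m(h)=\sqrt{h\log(1+m^2/h)} .$$
Our main result (Propositions 7 and 9) is that, for every $h\ge\log2$,
$$c\,\frac{h}{\omega_m(h)}\ \le\ \inf_{0<\mu(A)\le e^{-h}}\ \log\frac{\mu(A^+)}{\mu(A)}\ \le\ C\,\frac{h}{\omega_m(h)} . \tag{1}$$
The infimum is over Borel sets, and $c,C$ always denote positive absolute constants. For example, one reflection enlarges every set of measure $1/2$ by at least $c/\sqrt{\log(1+m)}$. It multiplies the measure of every set of measure $e^{-m^2}$ by at least $e^{cm}$. Both bounds in (1) also hold on $O(n)$, with $m=n$. The lower bound holds on $U(n)$, with complex reflections.

We also show that any two sets of measure at least $e^{-h}$ are within $C\omega_m(h)$ reflections of each other (Proposition 6). In particular, for $0<\varepsilon\le1$, at most $\varepsilon m$ reflections join any two sets of measure at least $\exp(-c\varepsilon^2m^2/\log(2/\varepsilon))$.

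For feature selection, suppose that a step maximizes $\Psi$ exactly over products of at most $p$ reflections. If $p\ge C\omega_m(h)$, then for every criterion one step from a random start leaves at most a fraction $e^{-h}$ of better subspaces, with probability at least $1-e^{-h}$. If $h\ge5$ and $1\le p\le c\,\omega_m(h)$, some criterion makes the procedure stall, with probability at least $1/3$, below a fraction $e^{-h}$ of all subspaces (Proposition 10).

The closest earlier work is that of Chatterjee [4], who proved concentration for the rank distance on $U(n)$ with tails $\exp(-cs^2/(n\log n))$. The martingale method [5] gives $\exp(-cs^2/n)$. Neither bound says anything about sets of measure below $e^{-Cn}$. For the particular functions that count eigenvalues of a Haar matrix, Meckes and Meckes [6] used determinantal structure to obtain $\exp(-c\min(s^2/\log n,s))$. The theorem of Gromov and Milman [7] concerns the Hilbert–Schmidt distance, and matrices that are close in that distance usually differ in nearly full rank.

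The proof has three stages.

1. At each scale, smoothing a function that is Lipschitz for the rank distance gives a gradient bound independent of the dimension.
2. Deleting $O(\sqrt h)$ rows and columns essentially removes the fine scales from a set of measure $e^{-h}$. Together with the first stage, this bounds the distance between sets.
3. An argument from additive combinatorics converts that bound into expansion under a single reflection.

Several tools are borrowed. Proposition 1 uses the second moment calculation for spiked matrices (see [9]). The splitting of the time integral in Proposition 2 follows [10]. Proposition 7 adapts Plünnecke's inequality [11], by the methods of Petridis [12] and Hamidoune [13]. The change of variables in Proposition 8 is of the kind used by Johansson [14].

## Preliminaries:

**Definition 1.** Let $n\ge2$, and let $\mathcal X$ be $\mathcal S_n^k$, $O(n)$ or $U(n)$, with its invariant probability measure $\mu$. On $\mathcal S_n^k$ put $\Delta(V,W)=k-\dim(V\cap W)$ and $m=\min(k,n-k)$. On the groups put $\Delta(U,V)=\operatorname{rank}(U-V)$ and $m=n$. Write $A^{+p}=\{x:\Delta(x,A)\le p\}$ and $A^+=A^{+1}$. A function is *Lipschitz* if $|f(x)-f(y)|\le\Delta(x,y)$.

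**Definition 2.** Let $\mathcal R$ be the set of orthogonal matrices $g$ with $\operatorname{rank}(g-I)\le1$, that is, the Householder matrices together with $I$. When $\mathcal X=U(n)$, use unitary matrices instead.

We have $\Delta(x,y)\le p$ if and only if $y\in\mathcal R^px$. For subspaces this is [2, Proposition 5]. For the groups it follows from the normal form of $yx^{-1}$. Thus $A^{+p}$ is compact when $A$ is compact. It is analytic, hence measurable, when $A$ is Borel.

The functions $\omega_m(h)$ and $h/\omega_m(h)$ increase with $h$, and for $a\ge1$
$$\omega_m(ah)\le\sqrt a\,\omega_m(h),\qquad \omega_{am}(h)\le a\,\omega_m(h),\qquad c\min(\sqrt h,m)\le\omega_m(h)\le m .$$
We use these facts without comment.

**Definition 3.** Give $R^{N\times N}$ the Hilbert–Schmidt norm $|\cdot|$ and the standard Gaussian measure $\gamma$, and let $G$ have law $\gamma$. Let $\mathcal F_N$ be the class of Lebesgue measurable functions with $|f(X)-f(Y)|\le\operatorname{rank}(X-Y)$ for all $X,Y$. Let
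$$P_tf(X)=Ef\big(e^{-t}X+\sqrt{1-e^{-2t}}\,G\big).$$

The class $\mathcal F_N$ is preserved by translations, dilations, and left and right orthogonal multiplications of the argument. Densities on matrix spaces are taken with respect to $\gamma$.

We use the following standard facts [15]. The operator $P_t$ multiplies the Hermite component of degree $\ell$ by $e^{-\ell t}$. The Poincaré inequality $\operatorname{Var}f(G)\le E|\nabla f(G)|^2$ holds. For a smooth positive bounded density $w$ with bounded derivatives, the Fisher information $I_t=\int|\nabla P_tw|^2/P_tw\,d\gamma$ is nonincreasing, and $\int_0^\infty I_t\,dt=\int w\log w\,d\gamma$.

**Proposition 1.** Every $f\in\mathcal F_N$ satisfies $|E[f(G)G]|\le14$. Consequently
$$|\nabla P_tf|\le14\,(e^{2t}-1)^{-1/2}\qquad(t>0). \tag{2}$$

**Proof:** Let $K$ be the supremum of $|E[f(G)G]|$ over $\mathcal F_N$. It is finite because $|f-f(0)|\le N$. For $a>0$,
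$$\nabla_XEf(X+aG)=a^{-1}E[f(X+aG)G],$$
and this has norm at most $K/a$. Hence (2) holds with $K$ in place of $14$.

Fix $f$ and put $F(X)=Ef((X+G)/\sqrt2)$. Then $F\in\mathcal F_N$ and $|\nabla F|\le K$, so $\operatorname{Var}F(G)\le K^2$. Also $E[F(G)G]=E[f(G)G]/\sqrt2$.

Let $M=\sum s_iu_iv_i^T$ be the singular value decomposition of a matrix with $|M|=1$. Using independent random signs $\epsilon_i$, form the rank one matrix
$$Z=\Big(\sum\epsilon_i\sqrt{s_i}\,u_i\Big)\Big(\sum\epsilon_i\sqrt{s_i}\,v_i\Big)^T .$$
Then $EZ=M$. For an independent copy $Z'$ we have $\langle Z,Z'\rangle=(\sum s_i\epsilon_i\epsilon_i')^2$. The even moments of $\sum s_i\epsilon_i\epsilon_i'$ are at most those of a standard normal variable.

The density of $G+\theta Z$ is $L(X)=E\exp(\theta\langle Z,X\rangle-\theta^2|Z|^2/2)$, and
$$\int L^2d\gamma=Ee^{\theta^2\langle Z,Z'\rangle}\le(1-2\theta^2)^{-1/2}.$$
The Hermite components of $L$ of degrees $0$ and $1$ are $1$ and $\theta\langle M,X\rangle$. Take $\theta=1/4$. The rest of $L$ then has squared norm at most $(7/8)^{-1/2}-1-1/16<1/100$. Since $Z$ has rank one,
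$$1\ge EF(G+\theta Z)-EF(G)\ge\frac{\langle M,E[f(G)G]\rangle}{4\sqrt2}-\frac K{10}.$$
Taking the supremum over $M$ and $f$ gives $K\big(\frac1{4\sqrt2}-\frac1{10}\big)\le1$, so $K\le14$. ∎

**Proposition 2.** Let $w$ be a smooth positive bounded density with bounded derivatives. Suppose that $\int w\log w\,d\gamma\le h$ and $I_0\le I$, where $h,I>0$. Then for $f\in\mathcal F_N$,
$$\Big|\int fw\,d\gamma-\int f\,d\gamma\Big|\le28\sqrt h\,\Big(1+\sqrt{\log(1+I/h)}\Big).$$

**Proof:** Differentiating $\int P_tf\,P_tw\,d\gamma$ in $t$ shows that the difference equals
$$2\int_0^\infty\!\!\int\langle\nabla P_tf,\nabla P_tw\rangle\,d\gamma\,dt .$$
By (2) and the bound $\int|\nabla P_tw|\,d\gamma\le\sqrt{I_t}$, its absolute value is at most $28\int_0^\infty\sqrt{I_t/(e^{2t}-1)}\,dt$. Split this integral at $t_0=h/(2I)$. The first part is at most $\sqrt{2t_0I}=\sqrt h$. By the Cauchy–Schwarz inequality, the square of the second part is at most
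$$h\int_{t_0}^\infty\frac{dt}{e^{2t}-1}=\frac h2\log\frac1{1-e^{-2t_0}}\le\frac h2\log(1+I/h).\qquad∎$$

The normalized indicator of a set has infinite Fisher information. The next two propositions allow us to replace it by a density to which Proposition 2 applies.

**Definition 4.** On $R^{d\times d}$ let $z=uv^T$, where $u,v$ are independent uniform unit vectors. Let $\Pi_z$ integrate out the Gaussian coordinate $\langle z,X\rangle$, keeping the orthogonal coordinates fixed. Put $\mathcal D(g)=E_z\|g-\Pi_zg\|_2^2$.

**Proposition 3.** The Hermite components of $g\in L^2(\gamma)$ of degree at least $d^2$ have total squared norm at most $54\,\mathcal D(g)$.

**Proof:** Put $D=d^2$. Since $\Pi_z$ preserves Hermite degree, we may assume that $g$ has norm $1$ and pure degree $\ell\ge D$.

The Bargmann transform [16] sends each product of monic Hermite polynomials to the corresponding monomial in $\zeta\in\mathbb C^D$. It is an isometry into $L^2$ of the standard complex Gaussian measure, and it commutes with real orthogonal changes of coordinates. It sends $g$ to a homogeneous polynomial $b$ of degree $\ell$. Polar coordinates give
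$$\int|\zeta|^2|b|^2=D+\ell,\qquad\int|\zeta|^4|b|^2=(D+\ell)(D+\ell+1).$$

Complete $z$ to an orthonormal basis and write $b=\sum_jb_{z,j}$, where $b_{z,j}$ collects the monomials of degree $j$ in the coordinate $u^T\zeta v$. Define an integer random variable $\xi$ by $\Pr(\xi=j)=E_z\|b_{z,j}\|_2^2$. Then $\mathcal D(g)=\Pr(\xi\ge1)$. Since monomials are orthogonal and $\|\zeta^\alpha\|_2^2=\alpha!$,
$$E(\xi+1)=E_z\!\int|u^T\zeta v|^2|b|^2,\qquad E(\xi+1)(\xi+2)=E_z\!\int|u^T\zeta v|^4|b|^2 .$$

Now $E_z|u^T\zeta v|^2=|\zeta|^2/D$. For positive semidefinite $B$ one has $E(u^TBu)^2\le3(\operatorname{tr}B)^2/d^2$. Applying this to $u$ and then to $v$ gives $E_z|u^T\zeta v|^4\le9|\zeta|^4/D^2$.

With $x=\ell/D\ge1$ we obtain $E\xi=x$ and $E\xi^2\le9(1+x)(2+x)\le54x^2$. Therefore $\Pr(\xi\ge1)\ge(E\xi)^2/E\xi^2\ge1/54$. ∎

**Proposition 4.** Let $X$ be a random $N\times N$ matrix with density at most $e^h$. Let $0\le r<N$ be an integer and put $d=N-r$. There are $U,V\in O(N)$ such that the density $\sigma$ of the upper left $d\times d$ corner of $UXV$ satisfies
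$$\sigma\le e^h,\qquad \mathcal D(\sqrt\sigma)\le h/(r+1)^2 .$$

**Proof:** The first bound holds for all $U,V$. Put $Y=UXV$. For $d\le a,b\le N$, consider the submatrix of $Y$ with rows $1,\dots,d-1,a$ and columns $1,\dots,d-1,b$. Let $e_{ab}(U,V)$ be the expected relative entropy, with respect to $N(0,1)$, of the law of $Y_{ab}$ given the other entries of this submatrix.

Those other entries all lie in the first $d-1$ rows or the first $d-1$ columns of $Y$. Reveal these rows and columns first, and then the remaining $(r+1)^2$ entries one at a time. By convexity, further conditioning can only increase expected relative entropy. The chain rule therefore gives
$$\sum_{a,b=d}^Ne_{ab}(U,V)\le h .$$
For independent Haar matrices $U,V$ all the terms have the same mean. Hence $Ee_{dd}\le h/(r+1)^2$.

The law of $(U,V)$ is unchanged by further independent Haar rotations of the first $d$ rows and the first $d$ columns of $Y$. So we can fix $U,V$ for which the average of $e_{dd}$ over these further rotations is at most $h/(r+1)^2$. This average equals
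$$E_z\int\big[\Pi_z(\sigma\log\sigma)-\Pi_z\sigma\,\log\Pi_z\sigma\big]\,d\gamma .$$
Every probability density $\rho$ satisfies $\int\rho\log\rho\ge-2\log\int\sqrt\rho\ge1-(\int\sqrt\rho)^2$. The bracket is therefore at least $\Pi_z\sigma-(\Pi_z\sqrt\sigma)^2$, whose average is $\mathcal D(\sqrt\sigma)$. ∎

**Proposition 5.** For $f\in\mathcal F_N$ and $q\ge1$, we have $\|f(G)-Ef(G)\|_q\le C\omega_N(q)$.

**Proof:** Assume that $0$ is a median of $f$. Let $h\ge\log2$ and $s>0$ satisfy $\gamma(f\ge s)\ge e^{-h}$. We claim that $s\le C\omega_N(h)$.

Put $\varepsilon=1/12$ and $r=\lceil\sqrt{54h}/\varepsilon\rceil$. If $r\ge N$, the claim follows from $s\le N$. Suppose that $r<N$, so that $h\le N^2$. Let $X$ be Gaussian conditioned on $\{f\ge s\}$, and apply Proposition 4. After rotating $f$ we may assume that $U=V=I$.

Put $g=\sqrt\sigma$ and $\tau=\varepsilon/d^2$. By Proposition 3, the part of $g$ of degree at least $d^2$ has norm at most $\varepsilon$. On the lower degrees, $I-P_\tau$ has norm at most $\varepsilon$. Thus $\|g-P_\tau g\|_2\le\sqrt2\,\varepsilon$.

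Let $g_1=P_\tau g/\|P_\tau g\|_2$ and $w=g_1^2$. Then $\|g-g_1\|_2\le1/4$ and $\|P_\tau g\|_2^2\ge1/2$. It follows that
$$\|w-\sigma\|_1\le\tfrac12,\qquad w\le2e^h\le e^{2h},\qquad \int\frac{|\nabla w|^2}{w}\,d\gamma\le8\sup_\ell\,\ell e^{-2\ell\tau}\le18N^2 .$$
Regard $\sigma$ and $w$ as densities on $R^{N\times N}$ that depend only on the corner.

The function $\varphi=\min(s,\max(f,0))$ belongs to $\mathcal F_N$, and $\int\varphi\,d\gamma\le s/2$. Replacing the entries of $X$ outside the corner by fresh Gaussian entries produces a matrix with density $\sigma$. It changes $X$ by a matrix of rank at most $2r$. Hence $\int\varphi\sigma\,d\gamma\ge s-2r$. Since $|\varphi-s/2|\le s/2$, we get $\int\varphi w\,d\gamma\ge3s/4-2r$. Proposition 2 now gives
$$s/4\le2r+28\sqrt{2h}\,\Big(1+\sqrt{\log(1+9N^2/h)}\Big)\le C\omega_N(h),$$
which proves the claim.

Apply the claim to $f$ and $-f$ with $h=y^2q$, where $y\ge1$. This gives $\gamma(|f|>Cy\,\omega_N(q))\le2e^{-y^2q}$. Integrating yields $\|f\|_q\le C\omega_N(q)$, and the proposition follows. ∎

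## The isoperimetric inequality

**Proposition 6.** Every Borel Lipschitz function on $\mathcal X$ satisfies
$$\|f-Ef\|_q\le C\omega_m(q)\qquad(q\ge1). \tag{3}$$
There is an absolute constant $C_1$ such that, for $h\ge\log2$, any two sets $A,B$ of measure at least $e^{-h}$ satisfy
$$\Delta(A,B)\le C_1\omega_m(h). \tag{4}$$

**Proof:** Case i) $\mathcal X=\mathcal S_{2k}^k$. For a $2k\times2k$ matrix $X$ whose first $k$ rows are independent, let $\Theta(X)$ be their span. The linear combinations of the first $k$ rows that vanish on $X-Y$ give vectors in $\Theta(X)\cap\Theta(Y)$. Hence $\Delta(\Theta(X),\Theta(Y))\le\operatorname{rank}(X-Y)$.

The formula $\inf_Y[f(\Theta(Y))+\operatorname{rank}(X-Y)]$ extends $f\circ\Theta$ across the exceptional null set to a member of $\mathcal F_{2k}$. Since $\Theta(G)$ has law $\mu$, Proposition 5 gives (3).

Case ii) $\mathcal X=\mathcal S_n^k$. Orthogonal complementation preserves $\Delta$ and $\mu$, so assume that $n\ge2k$. Let $W,W'$ be independent with law $\mu$. Almost surely $T=W+W'$ has dimension $2k$. By invariance, each of $W,W'$ is uniform among the $k$-dimensional subspaces of $T$, given $T$. Case i), applied inside $T$, gives
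$$\|f-Ef\|_q\le\|f(W)-f(W')\|_q\le2\big\|f(W)-E[f(W)\mid T]\big\|_q\le C\omega_k(q).$$

Case iii) The groups. The case $n=2$ is trivial. A Haar element of $O(n)$ is within distance $1$ of a Haar element of $SO(n)$, so we work on $SO(n)$ or $U(n)$. Convolution with a smooth approximate identity preserves the Lipschitz property, so we may assume that $f$ is smooth.

Let $G_1,G_2$ be the two upper $n\times n$ blocks of a $2n\times2n$ Gaussian matrix $G$. Put $Z=G_1$ in the real case and $Z=G_1+iG_2$ in the complex case. Then $Y=(Z-Z^*)/2$ is a standard Gaussian element of the Lie algebra. Put $S=Y/\sqrt n$ and $\kappa(S)=(I+S)(I-S)^{-1}$. We have
$$\kappa(S)-\kappa(S')=2(I-S)^{-1}(S-S')(I-S')^{-1}.$$
So for fixed $U$, the function $\varphi=f(U\kappa(S))$ of $G$ satisfies $\varphi/2\in\mathcal F_{2n}$. Let $F(U)$ be its mean. If $U$ is Haar and independent of $G$, then $U\kappa(S)$ is Haar. Proposition 5 gives
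$$\|f-Ef\|_q\le C\omega_n(q)+\|F-EF\|_q. \tag{5}$$

To bound the gradient of $F$, fix $X$ in the Lie algebra. The vector field $v(Y)=\frac{\sqrt n}2(I-S)X(I+S)$ moves $\kappa(S)$ with velocity $X\kappa(S)$. Gaussian integration by parts gives
$$\frac d{dt}F(Ue^{tX})\Big|_{t=0}=E[\varphi\beta],\qquad\beta=\langle v,Y\rangle-\operatorname{div}v .$$
Here $\beta$ is a polynomial of degree at most $3$ with mean zero, and $E\beta^2\le E|v|^2+E|Dv|^2$.

We have $Dv[B]=\frac12\big((I-S)XB-BX(I+S)\big)$. As $B$ runs over an orthonormal basis of the Lie algebra, both $\sum|BM|^2$ and $\sum|MB|^2$ are at most $2n|M|^2$. Since $E\|S\|_{op}^4\le C$, it follows that $E\beta^2\le Cn|X|^2$.

By (2) at $t=1$ and the Poincaré inequality, the Hermite components of $\varphi$ of degrees $1,2,3$ have norm at most $C$. Therefore $|\nabla F|\le C\sqrt n$.

On $SO(n)$ and $U(n)$, a function with gradient at most $L$ deviates from its mean by $s$ or more with probability at most $2e^{-cns^2/L^2}$ ([8, Theorem 4.4.27] and [6, Corollary 17]). Also $F$ has oscillation at most $n$. Thus $\|F-EF\|_q\le C\min(\sqrt q,n)$, and (5) gives (3).

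Finally we prove (4). Choose compact subsets $A'\subset A$ and $B'\subset B$ of measure greater than $e^{-h-1}$, and put $f=\Delta(\cdot,A')$. By (3) with $q=h+1$ and Markov's inequality, $|f-Ef|\le eC\omega_m(h+1)$ outside a set of measure at most $e^{-h-1}$. This bound therefore holds at some point of $A'$ and at some point of $B'$, which gives (4). ∎

A bound on distances does not in general force growth at the first step. It does so here because $\mathcal R$ is invariant under conjugation.

**Proposition 7.** If $h\ge\log2$ and $A\subset\mathcal X$ is a Borel set with $0<\mu(A)\le e^{-h}$, then
$$\mu(A^+)\ge\mu(A)\exp\big(c\,h/\omega_m(h)\big).$$

**Proof:** Let $\Gamma$ be the group generated by a countable dense subset of $\mathcal R$, and put $\mathcal R_0=\mathcal R\cap\Gamma$. Fix $\lambda>\mu(A^+)/\mu(A)$. For Borel sets $Z$ define
$$\phi(Z)=\mu(\mathcal R_0Z)-\lambda\mu(Z).$$
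Since $g\mathcal R_0=\mathcal R_0g$ for $g\in\Gamma$, the function $\phi$ is $\Gamma$-invariant. It is continuous along increasing unions. Since $\mathcal R_0(Z\cap Z')\subset\mathcal R_0Z\cap\mathcal R_0Z'$, it satisfies
$$\phi(Z\cup Z')+\phi(Z\cap Z')\le\phi(Z)+\phi(Z'). \tag{6}$$

Let $\phi_0=\inf_{Z\subset A}\phi(Z)$, so that $-\lambda\le\phi_0\le\phi(A)<0$. We show that the infimum is attained. Choose $Z_i\subset A$ with $\phi(Z_i)\le\phi_0+2^{-i}$. By (6), the sets $Y_j=\bigcup_{i\ge j}Z_i$ satisfy $\phi(Y_j)\le\phi_0+2^{1-j}$. Their intersection $Y$ has $\mu(Y)=\lim\mu(Y_j)$ and $\mu(\mathcal R_0Y)\le\lim\mu(\mathcal R_0Y_j)$. Hence $\phi(Y)=\phi_0$. In particular $\mu(Y)=e^{-h'}$ for some finite $h'\ge h$.

For every Borel set $B$ and every $g\in\Gamma$, minimality gives $\phi(B\cap gY)\ge\phi(gY)$. So (6) gives $\phi(B\cup gY)\le\phi(B)$. Starting from the empty set, we find that $\phi\le0$ on every union of $\Gamma$-translates of $Y$. Apply this to $Y,\mathcal R_0Y,\mathcal R_0^2Y,\dots$ to obtain
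$$\mu(\mathcal R_0^jY)\le\lambda^j\mu(Y)\qquad(j\ge0). \tag{7}$$

Take $j=\lceil C_1\omega_m(2h')\rceil$, and let $B$ be the complement of $\mathcal R_0^jY$. Suppose that $\mu(B)\ge1/4$. Apply (4), with $2h'$ in place of $h$, to the sets of Lebesgue density points of $Y$ and $B$ in the invariant Riemannian metric. It gives $g\in\mathcal R^j$ carrying a density point of $Y$ to a density point of $B$. Then $\mu(gY\cap B)>0$. This quantity is continuous in $g$, so it is also positive for some $g\in\mathcal R_0^j$. That contradicts the definition of $B$.

Thus $\mu(B)<1/4$, and (7) gives $j\log\lambda\ge h'-\log(4/3)\ge h'/2$. Consequently
$$\log\lambda\ge c\,h'/\omega_m(h')\ge c\,h/\omega_m(h).$$
Now let $\lambda$ decrease to $\mu(A^+)/\mu(A)$. ∎

## Construction of extremal sets and criteria

**Definition 5.** For $x\in R^{2k}$ let $x^U$ and $x^L$ be its first and last $k$ coordinates. For $W\in\mathcal S_{2k}^k$, write the eigenvalues of the quadratic form $|x^U|^2-|x^L|^2$ on $W$ as $\cos\theta_1,\dots,\cos\theta_k$, with $\theta_i\in[0,\pi]$. Let $\nu_t(W)$ be the number of $i$ with $\theta_i<t$.

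The number $\nu_t(W)$ is the positive index of a fixed quadratic form restricted to $W$. Passing to a subspace of codimension $j$ lowers this index by an amount between $0$ and $j$. Comparing $V$ and $W$ with $V\cap W$ shows that $\nu_t$ is Lipschitz. Hence
$$\sum_ig(\theta_i)=kg(\pi)-\int_0^\pi g'(t)\nu_t\,dt$$
is Lipschitz whenever $g$ is smooth and $\int_0^\pi|g'|\le1$.

Under $\mu$, the numbers $x_i=(1+\cos\theta_i)/2$ are the roots of $\det(B_1-x(B_1+B_2))=0$, where $B_1,B_2$ are independent $k\times k$ Wishart matrices with $k$ degrees of freedom. Their joint density is proportional to $\prod_i(x_i(1-x_i))^{-1/2}\prod_{i<l}|x_i-x_l|$ [17, Theorem 3.3.4]. So the unordered angles have density $e^{\mathcal E}/\mathcal Z$ with respect to the uniform probability measure on $[0,\pi]^k$, where
$$\mathcal E(\theta)=\sum_{i<l}\log|2\cos\theta_i-2\cos\theta_l|=\sum_{i<l}\sum_\pm\log\big|1-e^{\mathrm i(\theta_i\pm\theta_l)}\big| .$$
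The uniform mean of $\mathcal E$ is zero, and each factor of $e^{\mathcal E}$ is at most $4$. Hence $1\le\mathcal Z\le2^{k^2}$. Nonnegativity of relative entropy gives $E\mathcal E\ge\log\mathcal Z\ge0$.

**Proposition 8.** There are absolute constants $c_1,\varepsilon_1>0$ with the following property. If $4\le h\le\varepsilon_1k^2$, some continuous Lipschitz function $f$ on $\mathcal S_{2k}^k$ has median $0$ and satisfies
$$\mu\big(f\ge c_1\omega_k(h)\big)\ge e^{-h}.$$

**Proof:** Put $J=\lfloor(k/\sqrt h)^{1/10}\rfloor$, and let $\Lambda$ be the sum of $1/j$ over odd $j\le J$. By taking $\varepsilon_1$ small we may assume that $J$ exceeds any required absolute constant. Note that $\Lambda\ge c\log(1+k^2/h)$.

We first show that the angles are evenly spread. Let $\alpha$ be the empirical probability measure of the $2k$ points $\pm\theta_i$ on the circle. Its Fourier coefficients are $a_j=k^{-1}\sum_i\cos j\theta_i$. With $\rho=e^{-1/k}$, use $|1-e^{\mathrm ix}|\le\rho^{-1/2}|1-\rho e^{\mathrm ix}|$ and expand the logarithms. This gives
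$$\mathcal E\le\frac k2+k\log(1+k)-k^2\sum_{j\ge1}\frac{\rho^ja_j^2}{j}.$$
Since $E\mathcal E\ge0$, we have $Ea_j^2\le Cj\log(1+k)/k$ for $j\le k$. As $J\le k^{1/10}$, the variable $\eta=\max_{1\le j\le2J}|a_j|$ satisfies
$$E\eta\le CJ\sqrt{\log(1+k)/k}\le CJ^{-3}. \tag{8}$$

Next we move the angles at a small cost in entropy. Put
$$\psi(x)=\sum_{j=1}^J\frac{\sin(j\pi/2)}j\sin jx,\qquad T_t(x)=x+t\psi(x).$$
Then $|\psi|\le\Lambda$ and $|\psi'|\le J$. For $|t|\le1/(2J)$, the map $T_t$ is an odd diffeomorphism of the circle that preserves $[0,\pi]$ and has derivative in $[\frac12,\frac32]$. Apply it to every angle. The relative entropy of the resulting law with respect to the original law is
$$D(t)=E\Big[\mathcal E(\theta)-\mathcal E(T_t\theta)-\sum_i\log T_t'(\theta_i)\Big].$$
The first two $t$-derivatives of the integrand are bounded uniformly in $\theta$. Since $D\ge0$ and $D(0)=0$, we have $D'(0)=0$.

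Let $Q(a,b)=|\psi(a)-\psi(b)|^2/|e^{\mathrm ia}-e^{\mathrm ib}|^2$, extended continuously to the diagonal. Then
$$-\frac{d^2}{dt^2}\log\big|e^{\mathrm iT_ta}-e^{\mathrm iT_tb}\big|=\frac{|\psi(a)-\psi(b)|^2}{|e^{\mathrm iT_ta}-e^{\mathrm iT_tb}|^2}\le CQ(a,b).$$
The second derivative of $-\log T_t'(a)$ is at most $4Q(a,a)$. Thus $D''\le Ck^2E\iint Q\,d\alpha\,d\alpha$.

Expanding the difference quotient in geometric sums shows that $Q$ is a trigonometric polynomial of degree at most $2J$ in each variable. Its constant term is $\sum_j|j||\hat\psi(j)|^2=\Lambda/2$. Its coefficients have absolute sum at most $(\sum_j|j||\hat\psi(j)|)^2\le J^2$. So $\iint Q\,d\alpha\,d\alpha\le\Lambda/2+J^2\eta$, and (8) gives $D(t)\le Ct^2k^2\Lambda$.

Choose $t=\delta k^{-1}\sqrt{h/\Lambda}$, with a small absolute constant $\delta\le1$. Then $t\le J^{-10}$ and $D(t)\le h/20$.

It remains to detect the motion by a Lipschitz function. Let $f=\sum_ig(\theta_i)$, where
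$$g'(x)=\frac1\pi\sum_{j=1}^J\Big(1-\frac jJ\Big)\sin(j\pi/2)\sin jx,$$
and choose the constant of integration so that $0$ is a median of $f$. In terms of the Fejér kernel $K_J\ge0$ of mean $1$, we have $4\pi g'(x)=K_J(x-\pi/2)-K_J(x+\pi/2)$. Hence $\int_0^\pi|g'|\le1$, and $f$ is Lipschitz.

The even trigonometric polynomial $g'\psi$ has degree at most $2J$ and mean at least $(\Lambda-1)/(2\pi)$. Its coefficients have absolute sum at most $J\Lambda$. Since $|g''|\le J^2$, Taylor's formula gives
$$f(T_t\theta)-f(\theta)\ge tk\Big(\frac{\Lambda-1}{2\pi}-J\Lambda\eta-tJ^2\Lambda^2\Big).$$
By (8), with probability at least $3/4$ the right side is at least $s=tk\Lambda/8$. Moreover $s=\delta\sqrt{h\Lambda}/8\ge c_1\omega_k(h)$.

Since $f\ge0$ with probability at least $1/2$, the moved angles lie in $B=\{f\ge s\}$ with probability at least $1/4$. Relative entropy can only decrease when we record just whether $B$ occurs. Hence
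$$\frac h{20}\ge\frac14\log\frac1{\mu(B)}-\log2 .$$
For $h\ge4$ this gives $\mu(B)\ge e^{-h}$. ∎

**Proposition 9.** Let $\mathcal X$ be $\mathcal S_n^k$ or $O(n)$. For every $h\ge\log2$ there is a Borel set $A$ with $0<\mu(A)\le e^{-h}$ and
$$\mu(A^+)\le\mu(A)\exp\big(C\,h/\omega_m(h)\big).$$

**Proof:** Begin with $\mathcal S_{2k}^k$ and write $\omega=\omega_k$. Fix $M\ge6$ with $c_1\sqrt{M/2}\ge C_1+2$, and put $\varepsilon_0=\min(M^{-2},\varepsilon_1/M)$.

Case i) $h\le\varepsilon_0k^2$. Here $\omega(h)\ge1$. Also $k^2/(Mh)\ge\sqrt{k^2/h}$, so $\omega(Mh)\ge\sqrt{M/2}\,\omega(h)$. Take $f$ from Proposition 8 with $Mh$ in place of $h$, and put $B_j=\{f\ge j\}$. Then $B_j^+\subset B_{j-1}$.

At least $\omega(h)$ integers $j$ satisfy $C_1\omega(h)<j\le c_1\omega(Mh)$. For each of them $e^{-Mh}\le\mu(B_j)\le e^{-h}$, where the upper bound is (4) applied to $B_j$ and $\{f\le0\}$. The product of the ratios $\mu(B_{j-1})/\mu(B_j)$ over these integers is at most $e^{Mh}$. So one ratio is at most $e^{Mh/\omega(h)}$.

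Case ii) $h>\varepsilon_0k^2$. Put $\varepsilon=e^{-4h/k^2}/16$ and $B_j=\{\nu_\varepsilon\ge j\}$. Again $B_j^+\subset B_{j-1}$. For $a,b\in[0,\varepsilon]$,
$$c|a^2-b^2|\le|2\cos a-2\cos b|\le\varepsilon^2 .$$
The upper estimate gives, for $j\ge k/2$,
$$\mu(B_j)\le\binom kj4^{\binom k2}\varepsilon^{j(j-1)}\varepsilon^j\le2^{k^2}\varepsilon^{j^2}\le e^{-h}.$$
The lower estimate and Jensen's inequality on $[0,\varepsilon]^k$ give $\mu(B_k)\ge(c\varepsilon)^{k^2}\ge e^{-Ch}$. Hence one of the ratios $\mu(B_{j-1})/\mu(B_j)$ with $k/2\le j\le k$ is at most $e^{2Ch/k}\le e^{2Ch/\omega(h)}$.

For general $\mathcal S_n^k$, assume by complementation that $n\ge2k$. Let $\pi$ be the projection onto the first $2k$ coordinates. On the set of full measure where $\dim\pi W=k$, the map $W\mapsto\pi W$ carries $\mu$ to the invariant measure on $\mathcal S_{2k}^k$. It does not increase $\Delta$ there, since $\pi$ is injective on $V\cap W$. The preimage of the set just constructed therefore has the required properties.

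For $O(n)$, take a further preimage under $U\mapsto U\operatorname{Span}\{e_1,\dots,e_{\lfloor n/2\rfloor}\}$. This map also preserves measure and does not increase distance. ∎

Propositions 7 and 9 prove (1). We now return to the selection procedure.

**Definition 6.** The *$p$-reflection procedure* for a continuous $\Psi$ on $\mathcal S_n^k$ starts from a subspace with law $\mu$. Each step moves to a maximizer of $\Psi$ within distance $p$. The procedure stops when no strict improvement is available. The *deficiency* of $W$ is $\mu\{V:\Psi(V)>\Psi(W)\}$.

**Proposition 10.**

i) Let $h\ge\log2$ and $p\ge C_1\omega_m(h)$. For every continuous $\Psi$, the deficiency after one step is at most $e^{-h}$ with probability at least $1-e^{-h}$.

ii) Let $h\ge5$ and $1\le p\le c\,\omega_m(h)$. There is a continuous $\Psi$ for which, with probability at least $1/3$, the procedure stops at its starting point with deficiency at least $e^{-h}$.

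**Proof:** i) Let $t$ be the largest number for which $A=\{\Psi\ge t\}$ has measure at least $e^{-h}$. Every member of $A$ has deficiency at most $e^{-h}$. By (4), the complement of $A^{+p}$ has measure less than $e^{-h}$. From every start in $A^{+p}$, one step ends in $A$.

ii) Assume that $k=m$, and put $h'=\min(h-1,\varepsilon_1m^2)$. If $h'<4$, then $m$ is bounded and, for small $c$, no $p$ satisfies the hypothesis. Otherwise take $f$ from Proposition 8 with $h'$ in place of $h$. Since $\omega_m(h)\le C\omega_m(h')$, a small choice of $c$ ensures that $p<c_1\omega_m(h')$.

Let $\pi$ be as in Proposition 9. Within the set where $\dim\pi W=k$, choose compact sets
$$A\subset\{f\circ\pi\le0\},\qquad B\subset\{f\circ\pi\ge c_1\omega_m(h')\}$$
with $\mu(A)\ge1/3$ and $\mu(B)\ge e^{-h}$. Their distance exceeds $p$, so $A^{+p}$ and $B$ are disjoint compact sets. As in [2], Urysohn's lemma supplies a continuous $\Psi:\mathcal S_n^k\to[0,1]$ equal to $0$ on $A^{+p}$ and to $1$ on $B$. A start in $A$ cannot be improved by $p$ reflections, although every subspace in $B$ is better. ∎
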